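# Rank Reversals under Temperature in Semantic-ID-Based Generative Recommendations

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender with Semantic IDs (SIDs) scores an item by a product of $L$ softmax conditionals along a catalog trie with at most $B$ children per prefix. Chaudhari (2026) flattens such a model by tempering every conditional, and observes that this reorders the items, which a single softmax never does. We ask how many times two items can trade places as the temperature runs from zero to infinity. Descartes' rule of signs gives only a bound exponential in $L$.

We show that the worst-case number of reversals that survive $b$-bit rounding of the logits is $\Theta(\min\{b^2+b\sqrt{L\log B},\ b^2\log B\})$ whenever $\log_2(LB)\le b\le\sqrt{LB}$. For short SIDs it is $\Theta(b^2)$, so the precision alone decides it. With exact logits, a binary trie allows only $L^{O(1)}$ reversals. This rests on a new polynomial bound for the real zeros of sums of dilated hyperbolic functions. Two drafts, in contrast, can trade places superpolynomially often.

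| Compared objects | Logits | Descartes' rule | This paper |
|---|---|---|---|
| Two items, any trie | $b$ bits | $2B^{L-1}$ | $\Theta(\min\{b^2+b\sqrt{L\log B},\,b^2\log B\})$ |
| Two items, binary trie | exact | $2^L$ | between $\Omega(L)$ and $L^{O(1)}$ |
| Two drafts | exact | exponential | superpolynomial in the size of the trie |

## 1 Introduction

The SIDECAR decoder (Chaudhari, 2026) scores a draft of candidate items and certifies the top-$K$ of a SID model by comparing scored items with unexplored prefixes. Its experiments vary the difficulty of this task by applying a temperature $T$ to each conditional. Since each conditional is renormalized at its own prefix, the target list itself moves with $T$. At low temperature it favors the locally best codes, and at high temperature it favors paths with few siblings.

These two limits suggest a simple picture, in which one preference gives way to the other and a pair of items swaps about once. Yet the comparison of two items expands into exponentially many terms, which leaves room for a far wilder ranking. We therefore ask: how many times can temperature reverse the order of two items?

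We answer in three stages. Section 3 determines, up to a constant factor, the number of reversals that are visible at a given precision. Section 4 removes the precision limit and proves a polynomial bound for binary tries. Section 5 shows that no polynomial bound holds for the coverage of drafts, the quantity by which Chaudhari compares draft sources. The exact count for two items under arbitrary codebooks remains open. All results are worst-case statements, and we report no experiments. The proofs are in Appendix A.

## 2 The tempered model and its reversals

In this section, we fix the notation and reduce the question to counting the sign changes of one function.

**Tempering.** The trie has depth $L\ge2$, and every internal prefix has between $1$ and $B\ge2$ children. For a fixed request, each child $c$ has a logit $z_c$. With $\beta=1/T$, the conditional of $c$ at its parent $v$ is $e^{\beta z_c}/Z_v(\beta)$, where $Z_v(\beta)=\sum_{c}e^{\beta z_c}$. The probability $p_\beta(e)$ of an item is the product of the conditionals on its path.

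**Comparing two items.** The *fork* of two items $e,e'$ is their deepest common prefix. The normalizers at and above the fork cancel, so
$$F(\beta)=\log\frac{p_\beta(e)}{p_\beta(e')}=\lambda\beta+\sum_{v\prec e'}\log Z_v(\beta)-\sum_{v\prec e}\log Z_v(\beta).\tag{1}$$
Each sum runs over at most $L-1$ prefixes strictly below the fork, and $\lambda$ is the difference of the logit sums along the two paths. Conversely, every function of this form occurs: put the fork at the root, set $\lambda$ through the root's logits, and extend all unused children by chains.

A *reversal* is a sign change of $F$ on $(0,\infty)$. We write $\Phi(L,B)$ for the largest possible number of reversals. Descartes' rule gives $\Phi(L,B)<2B^{L-1}$.

## 3 Reversals under a precision budget

A deployed model holds its logits to finite precision, so we first count the reversals that rounding cannot erase.

**Robust reversals.** Scale the logits into $[-1,1]$, which only rescales $T$. Call $\beta$ *robust* if $F(\beta)$ keeps its strict sign whenever each logit moves by at most $2^{-b}$. Let $\Phi_b(L,B)$ be the largest $N$ for which some model and pair of items have robust points $\beta_0<\dots<\beta_N$ with alternating signs.

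**Theorem 1** (precision law). *Let $b$ exceed an absolute constant, and let $\log_2(LB)\le b\le\sqrt{LB}$. Then*
$$\Phi_b(L,B)=\Theta\Bigl(\min\bigl\{\,b^2+b\sqrt{L\log B},\ \ b^2\log B\,\bigr\}\Bigr).$$

The law has three regimes. While the SID length $L\log B$ is below $b^2$, the count is $\Theta(b^2)$. It then grows as the square root of the SID length. Once $L\ge b^2\log B$, further depth changes it by at most a constant factor.

Intuitively, $b$ bits resolve $\Theta(b)$ octaves of temperature, and each octave accommodates $\Theta(b)$ oscillations. Long SIDs gain more by using many tied siblings, whose joint share of the probability rises abruptly at one temperature. Taking $b=\lfloor\sqrt{LB}\rfloor$ also shows that $\Phi(L,B)=\Omega(LB)$ for large $LB$.

## 4 Reversals with exact logits

We now let the margins be arbitrarily small. First, we state the bound for tries. Then, we give the analytic result behind it.

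**Theorem 2** (binary tries). *Suppose that the logits at each prefix form an arithmetic progression, as they always do when $B=2$. Then two items are either tied at every temperature or tied at no more than $L^{O(1)}$ temperatures. The exponent is absolute.*

Cutting the subtree of a prefix down to a chain turns it into an item of the same probability. Hence, the theorem also covers the comparisons in SIDECAR's certificate. If a run on a binary trie ends with $m$ scored items and frontier prefixes, then its list and its certificate change at most $m^2L^{O(1)}$ times over all temperatures.

**Sums of dilates.** Let $E(x)=x^2/(4\sinh^2(x/2))$.

**Theorem 3** (zeros of dilates). *For $n\ge2$, real $c_i$ and positive $a_i$, a nonzero function $f(x)=\sum_{i=1}^n c_iE(a_ix)$ has at most $n^{O(1)}$ positive zeros.*

Since $y^2/\cosh^2y=E(2y)-E(4y)$, Rolle's theorem gives the same bound for a bias-free network $\sum_i c_i\tanh(a_ix)$. The bounds we know from earlier work are exponential in $n$.

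The difficulty is that the $a_i$ may fill a long range of scales and cancel along it, as in $\prod_{j<n}(1+x^{2^j})=(1-x^{2^n})/(1-x)$. The proof shows that, in the basis $E$, no such cancellation can go on for long. Möbius inversion bounds each scale by the smaller ones, and the functional equation of the zeta function bounds it by the larger ones. Together, the two bounds force a gap between the scales.

## 5 Reversals between drafts

The *coverage* of a draft is the total probability of its items. Comparing two coverages involves a sum of products, and this turns out to be as general as any sum of products of sparse polynomials.

**Theorem 4** (embedding). *Let $f=\sum_{i\le k}\prod_{j\le r}f_{ij}$ be nonzero with $N$ distinct real roots, where each $f_{ij}$ is a real polynomial with at most $t$ monomials. Then:*

*(i) some model on a trie with $(2krt)^{O(1)}$ nodes has two drafts of equal size whose coverages change order at least $N/2$ times;*

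*(ii) $\Phi\bigl((k+1)r2^r+1,\ (k+1)r^2t\bigr)\ge N/2$.*

Koiran's real $\tau$-conjecture asserted that $N$ is bounded by a polynomial in $krt$. It was recently disproved (arXiv:2612.49731, Section 5.1). By (i), **no polynomial in the size of the trie bounds the number of reversals between two drafts.**

## 6 Related work

**Local temperature.** Shih et al. (2023) showed how tempering each conditional differs from tempering the joint distribution. Mattei and Loureiro (2026) showed that it can make the entropy non-monotone. Chaudhari (2026) noted its effect on a SID ranking and identified the high-temperature limit. We know of no earlier count of the reversals.

**Real roots of sums of products.** Koiran (2011) posed the real $\tau$-conjecture. Koiran, Portier and Tavenas (2015) proved the bound $t^{O(mk^2)}$ for sums of $k$ products of powers of $m$ sparse polynomials, which is exponential in our depth. Briquel and Bürgisser (2020) proved a polynomial bound for random coefficients. Our embedding adapts the idea of extracting sums of powers from perturbed products (Shpilka, 2002; Kumar, 2018) to softmax normalizers, whose coefficients must all equal one.

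**Analytic tools.** Counting zeros through growth estimates is classical for exponential polynomials (Tijdeman, 1971). The $b^2$ scaling parallels the root-exponential rate in Newman's (1964) rational approximation of $|x|$. The cancellation excluded in Theorem 3 is related to Putnam's (1954) theorem that the zeros of $\zeta$ contain no infinite vertical arithmetic progression. We need a finite, quantitative statement and prove it directly.

## Impact Statement

This work is theoretical. It cautions that a ranking checked at two temperatures need not hold between them.

## Appendix A Assumptions and proofs

**Assumptions.** The letters $C$ and $c$ denote absolute positive constants, and $b$ and $n$ are sufficiently large. We use Jensen's bound in the following form. If a function is analytic and bounded by $M$ on a disc of radius $2\rho$, and has modulus at least $\varepsilon$ at the center, then it has at most $\log_2(M/\varepsilon)$ zeros within distance $\rho$ of the center.

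### A.1 Proof of Theorem 1

Moving one logit at the fork changes only $\lambda$, so a robust point has $|F(\beta)|>2^{-b}\beta$. Conversely, rounding changes each log-conditional by at most $2\cdot2^{-b}\beta$. Hence, if each path has at most $s$ branching prefixes below the fork, then
$$|F(\beta)|>4(s+1)2^{-b}\beta\quad\text{implies that $\beta$ is robust.}\tag{2}$$
Put $H=L\log B\le2^b$.

*Step 1: only $4b$ octaves matter.* Shift the logits at each prefix so that the largest is zero. Then $F=\lambda\beta+\psi_1-\psi_2$, where $|\lambda|\le2L$ and each $\psi_i$ is non-increasing with $0\le\psi_i\le H$ and $0\le\psi_i''\le L$.

For $\beta\ge2^{2b}$ we have $|F/\beta-\lambda|\le2^{-b}$, so all robust points there have the sign of $\lambda$. For $\beta\le2^{-2b}$, Taylor's theorem shows that they have the sign of $F(0)+\beta F'(0)$, which changes at most once. In the remaining $4b$ octaves $[y,2y]$, robust points have $|F|\ge2^{-3b}$. We cut these octaves into cells. A cell contains at most one more alternating point than it contains zeros.

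*Step 2: the bound $O(b^2\log B)$.* Let $\beta$ be complex with $|\arg\beta|\le c/\log B$. In $Z_v=\sum e^{-a\beta}$, the terms with $a\operatorname{Re}\beta\ge\log 2B$ have total modulus at most $1/2$. The other terms have positive real part, and one of them equals $1$. Thus $\operatorname{Re}Z_v\ge1/2$, and $F$ is analytic with $|F|\le2^{O(b)}$ for $|\beta|\le2^{2b+2}$ in this sector. Cut each octave into $O(\log B)$ equal cells. By Jensen's bound, a cell with a robust point has $O(b)$ zeros.

*Step 3: the bound $O(b^2+b\sqrt H)$.* Let $\psi=\psi_1+\psi_2$ and $\Delta=\psi(y/4)-\psi(y/2)$. By convexity, $\psi'$ increases by at most $4\Delta/y$ on $[y/2,\infty)$. Cut $[y,2y]$ into $m=8+\lceil\sqrt{\Delta/b}\rceil$ cells of length $\rho=y/m$. For each cell, let $\delta$ be the increase of $\psi'$ over its $2\rho$-neighborhood. Then $\sum\rho\delta\le20\Delta/m$.

Consider a cell with a robust point and at least two zeros. Both $F$ and $F'$ vanish somewhere in it, so $|F|\le5\rho\delta$ on the neighborhood. If $A$ is a tangent line of $\psi_2$ at a point of the cell, then also $0\le\psi_2-A\le5\rho\delta$ there.

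The functions $e^{\lambda\beta+\psi_1}$ and $e^{\psi_2}$ are exponential sums with positive coefficients, so their moduli at $\beta$ are at most their values at $\operatorname{Re}\beta$. Therefore, the entire function $(e^{\lambda\beta+\psi_1}-e^{\psi_2})e^{-A}$ is bounded by $2e^{10\rho\delta}$ whenever $\operatorname{Re}\beta$ lies in the neighborhood. At the robust point its modulus is at least $2^{-3b-1}$. So the cell has $O(b+\rho\delta)$ zeros.

The octave thus contributes $O(mb+\Delta/m)=O(b+\sqrt{b\Delta})$. The values $\Delta$ sum to at most $2H$, and Cauchy–Schwarz completes the step.

*Step 4: the bound $\Omega(b^2)$.* Let $d=\lfloor cb\rfloor$, $N=d^2$ and $\Lambda=C_1d$, where $C_1$ is large and $c$ is then small. For $0\le r,i,j<d$, put
$$a_{rj}=8^{-r-1}(1+j/d),\qquad\beta_{ri}=8^{r+1}(\Lambda+i).$$
Call $r$ the block index. Distribute the logits $-a_{rj}$ among prefixes, each of which also has a child of logit $0$. If $B-1\le d$, give each prefix a part of one block. Otherwise, give it whole blocks. This takes at most $\lceil2N/(B-1)\rceil\le L-1$ prefixes, because $LB\ge b^2$.

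Let $A$ be the $N\times N$ matrix whose entry in row $(r,i)$ and column $(r',j)$ is the conditional $e^{-a_{r'j}\beta_{ri}}/Z(\beta_{ri})$. The numerators in a diagonal block are
$$e^{-\Lambda-i}\cdot(e^{-j/d})^i\cdot e^{-\Lambda j/d}.$$
The middle factor is a Vandermonde matrix, whose inverse has norm $e^{O(d)}$ by Lagrange's formula. The denominators either rescale the rows by factors in $[1,N+1]$, or are all within $de^{-\Lambda}$ of $1$. In both cases, the inverse of the block has norm at most $e^{3\Lambda}$.

The entries with $r'>r$ are at most $1$, and those with $r'<r$ are at most $\exp(-8^{r-r'}\Lambda)$. Multiplying each entry by $e^{4\Lambda(r-r')}$ preserves the determinant and makes every entry outside the diagonal blocks at most $e^{-4\Lambda}$. Hence $|\det A|\ge(e^{-3\Lambda}/2)^N$.

Let $D_s\le N^N$ be the largest absolute minor of order $s$. Telescoping from $\lfloor N/2\rfloor$ to $N$ gives some $s>N/2$ with $D_s/D_{s-1}\ge e^{-7\Lambda}$. By Cramer's rule, there is a vector $\xi$ with $\|\xi\|_\infty\le Ne^{7\Lambda}$ for which $A\xi$ alternates between $1$ and $-1$ on $s$ of the points $\beta_{ri}$.

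Put these prefixes on the path of $e$, and copies with logits $-a_{rj}+\varepsilon\xi_{rj}$ on the path of $e'$. Both paths follow the children of logit $0$, and $\lambda=0$. At the points $\beta_{ri}$,
$$F/\beta=\varepsilon A\xi+O(N\varepsilon^2\|\xi\|_\infty^2\beta)=\varepsilon A\xi+2^{O(d)}\varepsilon^2 .$$
With $\varepsilon=2^{-b/2}$, the $s$ points alternate and are robust by (2).

*Step 5: long SIDs.* Let $R=\lfloor\exp(\frac12\min\{\sqrt H/b,\log B\})\rfloor$ and $r=\log R\le b$. If $r$ is bounded, Step 4 suffices, so assume that $r$ is large. For a small constant $c$, put
$$n=\lfloor c^3b^2r\rfloor,\qquad h=1/(c^2br),\qquad a_j=e^{-jh}/(2b),\qquad\varepsilon=2^{-b/2}.$$
It suffices to find $\Omega(n)$ robust reversals.

For $0\le j<n$, give $e$ the normalizer $1+Re^{-a_j\beta}$. Give $e'$ the same normalizer with $a_j$ replaced by $a_j\exp(-(-1)^j\varepsilon)$, and take $\lambda=0$. One prefix can realize a product of $m=\lfloor\log B/\log(R+1)\rfloor\le b$ such normalizers, by using $m$-tuples as children and adding their logits. These logits lie in $[-1,0]$. There are enough prefixes, since $(L-1)m\ge H/(8r)\ge n$.

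With $u=\log(\beta/2b)$ and $g(u)=e^u/(1+e^{e^u-r})$, Taylor's theorem gives
$$F=\varepsilon\sum_{j=0}^{n-1}(-1)^jg(u-jh)+O(nr^2\varepsilon^2).$$
The sum $S(u)$ over all $j\in\mathbb Z$ satisfies $S(u+h)=-S(u)$. For $\omega=\pi/h$, it also satisfies
$$\int_0^hS(u)e^{\mathrm i\omega u}du=\int_{\mathbb R}g(u)e^{\mathrm i\omega u}du .$$

Move the last contour to $\operatorname{Im}u=2\pi/r$. It crosses only the pole at $e^u=r+\mathrm i\pi$, where $g$ has residue $-1$. This pole contributes a term of modulus at least $2\pi e^{-\pi\omega/r}$. The new contour stays away from the other poles and contributes $O(re^{-2\pi\omega/r})$. Since $\omega/r=\pi c^2b$, we obtain $\max|S|\ge e^{-10c^2b}$.

For $u\in[nh/3,2nh/3]$, the terms omitted from $S$ total $O(h^{-1}e^{-cb/4})$. Thus $F$ alternates at $n/3-O(1)$ points with $|F|\ge\varepsilon e^{-10c^2b}/2$ and $\beta\le2be^{cb}$. These points are robust by (2). ∎

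### A.2 Proof of Theorem 2

A prefix with $k$ logits at spacing $a>0$ has $\beta^2(\log Z_v)''=E(a\beta)-E(ka\beta)$, and spacing zero contributes nothing. So $\beta^2F''$ is a combination of at most $4L$ dilates of $E$. If it vanishes identically, $F$ is affine. Otherwise, apply Theorem 3 and Rolle's theorem. ∎

### A.3 Proof of Theorem 3

We consider sums of at most $n$ terms with distinct $a_i$ and nonzero $c_i$. We use the expansions
$$E(x)=x^2\sum_{k\ge1}ke^{-kx}\quad(\operatorname{Re}x>0),\qquad E(x)=\sum_{j\ge0}e_jx^{2j}\quad(|x|<2\pi).$$
Here $e_0=1$ and $e_j=(-1)^j2(2j-1)\zeta(2j)(2\pi)^{-2j}$, so $(2\pi)^{-2j}\le|e_j|\le1$. For any such sum, define
$$m_j=\sum_ic_ia_i^{2j},\qquad\|f\|_x=\max_{0\le j<n}|m_j|x^{2j}.$$

**Lemma 1** (interpolation). *Let at most $n$ distinct points $t_i$ lie in an interval $J\subset[0,1]$, and let $|\sum c_it_i^j|\le M$ for all $j<n$. Then every $\varphi\in C^n(J)$ satisfies*
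$$\Bigl|\sum c_i\varphi(t_i)\Bigr|\le2^nM\max_{j<n}\sup_J|\varphi^{(j)}|/j!.$$

*Proof.* Replace $\varphi$ by its Newton interpolant. The divided difference of order $j$ is at most $\sup|\varphi^{(j)}|/j!$. The coefficients of the corresponding basis polynomial have absolute sum at most $2^j$. ∎

Suppose that all $a_i\le1$ and $\|f\|_1=1$, and take $t_i=a_i^2$. We record three consequences:
$$|m_j|\le2^{n+j}\quad\text{for all }j,\tag{3}$$
$$|f(z)|\le C^n(1+|z|)^{2n}\quad\text{if }|z|\le3\text{ or }|\arg z|\le\pi/4,\tag{4}$$
$$\max_{[1,2]}|f|\ge C^{-n}.\tag{5}$$
For (3), take $\varphi=t^j$. For (4), take $\varphi=E(z\sqrt t)$ and use Cauchy's estimates. This works because $E(\sqrt w)$ is analytic and bounded within distance $1$ of $\{|w|\le9\}\cup\{\operatorname{Re}w\ge0\}$. For (5), the Taylor coefficients give $\max_{|z|=1/2}|f|\ge(4\pi)^{-2n}$. Now apply (4) and the two-constants theorem in $\{|z|<3\}\setminus[1,2]$.

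The next lemma is the core of the proof.

**Lemma 2** (slow decay). *There is an absolute constant $A$ with the following property. If all $a_i\le1$ and $\|f\|_1=1$, then $|f(x)|>e^{-(1+1/(2n))x}$ for some $x\in[n^4,n^A]$.*

*Proof.* Suppose not. Put
$$Q=n^{100},\qquad\ell=\log Q,\qquad W=n^5,\qquad u_0=A_1\ell,\qquad x_0=e^{u_0},$$
where $A_1$ is a large constant and $n^A=x_0^2$. Call a quantity *negligible* if it is at most $n^{O(n)}e^{-W}$ in modulus.

Write $v_i=-\log a_i\ge0$. A *cut* is a point at distance at least $1/(4n)$ from all $v_i$, and every unit interval contains one. A *group* $S$ is a set of $v_i$ delimited by cuts. Apply Lemma 1 with $t=e^{-2v}$, after multiplying by a cutoff whose $j$-th derivative is at most $(CnQ)^j$. This gives
$$\Bigl|\sum_{S}c_i\varphi(v_i)\Bigr|\le n^{O(n)}\max_{j<n}\ \sup_{\operatorname{dist}(v,S)\le1/Q}e^{2nv}|\varphi^{(j)}(v)|.\tag{6}$$

We use the transform $\hat\varphi(s)=\int\varphi(u)e^{su}du$. Define the even function
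$$w=\Bigl(\partial^2-\tfrac14\Bigr)\frac{Q}{2\sqrt\pi}e^{-Q^2u^2/4},\qquad\hat w(s)=\bigl(s^2-\tfrac14\bigr)e^{s^2/Q^2}.$$
Let $h_S(u)=\sum_Sc_ie^{-v_i/2}w(u-v_i)$, and let $h$ be the sum over all $i$. By (6),
$$|h_S(u)|\le n^{O(n)}e^{2n|u|-Q^2\rho^2/30}\qquad\text{if }\rho=\operatorname{dist}(u,S)\ge W/Q.\tag{7}$$

*Step 1: the sums $H_\pm(u)=\sum_{k\ge1}k^{-1/2}h(u\pm\log k)$ are negligible for $|u-u_0|\le3\ell$.*

Let $V(u)=\sum_kk^{-1/2}w(u+\log k)$, so that $H_\pm(u)=\sum_ic_ie^{-v_i/2}V(\pm(u-v_i))$. The transform $\hat V(s)=\zeta(s+\frac12)\hat w(s)$ is entire, and it may be inverted along any vertical line.

The kernel $\mathcal K(u)=e^{-u/2}E(e^u)$ has $\hat{\mathcal K}(s)=\Gamma(s+\frac32)\zeta(s+\frac12)$ for $\operatorname{Re}s>\frac12$. With $z=s+\frac12$, the functional equation gives
$$\hat V(s)=\hat{\mathcal K}(s)\,\frac{\hat w(s)}{\Gamma(z+1)},\qquad\hat V(-s)=\hat{\mathcal K}(s)\,\frac{2\cos(\pi z/2)\,\hat w(s)}{(2\pi)^zz}.$$
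Each multiplier is $e^{s^2/Q^2}$ times an entire function bounded by
$$\exp\bigl(C+C|s|\log(2+|s|)\bigr)\le\exp\bigl(|s|^2/(2Q^2)+C'Q^2\ell^2\bigr).$$
Inverting along $\operatorname{Re}s=Q^2u/3$ shows that the multipliers are transforms of kernels with $|\kappa_\pm(u)|\le\exp(CQ^2\ell^2-Q^2u^2/6)$.

Thus $H_\pm$ is the convolution of $\kappa_\pm$ with $e^{-u/2}f(e^u)$. The latter function is at most $e^{-Q^3}$ on $[3\ell,2u_0]$ by assumption. Elsewhere it is at most $C^ne^{(2n+1)|u|}$ by (4), and those points lie at distance at least $(A_1-6)\ell$ from the point of evaluation. For large $A_1$, both contributions are negligible.

*Step 2: $h$ is negligible on $I=[u_0-2\ell,u_0+2\ell]$.*

First, we bound the left tail of $V$. On $\operatorname{Re}s=-W$, the functional equation gives $|\zeta(s+\frac12)|\le C|s-\frac12|^W$. Inverting along this line yields, for $t<0$ and $j<n$,
$$|V^{(j)}(t)|\le(CQW)^{W+n+3}e^{-W|t|}\le\bigl(Q^{1.1}e^{-|t|}\bigr)^W.\tag{8}$$

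Fix $u\in I$ with $u\le u_0$, and put $D=Q^{1/4}$. Choose a cut $p\in[u+1.5\ell,u+1.5\ell+1]$, and let $S=\{v_i<p\}$. For $d\le D$, the points $v_i>p$ enter $H_+(u+\log d)$ through values of $V$ at arguments below $-1.2\ell$. By (6) and (8), their contribution is negligible. By Step 1, so is the contribution of $S$.

Multiply the latter by $\mu(d)d^{-1/2}$, where $\mu$ is the Möbius function, and sum over $d\le D$. It follows that
$$\sum_{k\ge1}\nu_kk^{-1/2}h_S(u+\log k)\ \text{ is negligible,}\qquad\nu_k=\sum_{d\mid k,\ d\le D}\mu(d).$$
Here $\nu_1=1$, $\nu_k=0$ for $1<k\le D$, and $|\nu_k|\le Ck^{0.01}$ by the divisor bound.

By (7), each of the following changes costs a negligible error. We drop the terms with $u+\log k\ge p$, we replace $h_S$ by $h$ in the others, and we drop every $k>D$ for which $u+\log k$ is farther than $W/Q$ from all $v_i$.

The surviving $k>D$ near one $v_i$ lie in an interval $[k_0,k_0(1+3W/Q)]$ with $D<k_0\le eQ^{1.5}$. Hence, the total weight of all survivors is at most
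$$Cn\bigl(D^{-0.49}+WQ^{-1+0.765}\bigr)<\tfrac12.$$
Their arguments lie in $I$. Therefore $|h(u)|\le\frac12\max_I|h|$ up to a negligible error. For $u\ge u_0$, the mirror-image argument with $H_-$ gives the same inequality. Taking the maximum over $u\in I$ proves the claim.

*Step 3: only the large exponents remain.*

Choose cuts $p_1\in[u_0-\ell-1,u_0-\ell]$ and $p_2\in[u_0+\ell,u_0+\ell+1]$. Split $f=f_1+f_2+f_3$ according to $v_i<p_1$, $p_1<v_i<p_2$ and $v_i>p_2$.

For the middle group $S$, the function $h_S$ is negligible on $[p_1,p_2]$ by Step 2 and (7), and it obeys (7) outside. So $\hat h_S(\frac12-2j)=\hat w(\frac12-2j)\sum_Sc_ia_i^{2j}$ is negligible for $1\le j\le n$, and here $\hat w\ge2$. Lemma 1, with coefficients $c_ia_i^2$ and $\varphi=1/t$ on $[e^{-2p_2},1]$, extends this to the moment $j=0$. Thus $\|f_2\|_1$ is negligible, and by (4) so is $f_2$ on $(0,2x_0]$.

Next, (6) gives
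$$|f_1(x)|\le n^{O(n)}e^{-Qx/(4x_0)}\qquad(x\ge x_0).\tag{9}$$
Hence $f_3=f-f_1-f_2$ is negligible on $[x_0,2x_0]$. Its exponents are at most $1/x_0$, so (5) applied to $f_3(x_0x)$ shows that $\|f_3\|_1\le\|f_3\|_{x_0}$ is negligible. We conclude that $\|f_1\|_1\ge\frac12$, and that $f_1-f$ is negligible on $(0,x_0]$.

*Step 4: the contradiction.*

Let $Y=n^4$. For $x\in[Y,Y+n]$, Möbius inversion gives the following identity, and the assumed decay together with (9) gives the bound:
$$\Bigl|x^2\sum_{v_i<p_1}c_ia_i^2e^{-a_ix}\Bigr|=\Bigl|\sum_{k\ge1}\frac{\mu(k)}kf_1(kx)\Bigr|\le3e^{-Y-n^3/2}.$$
Apply Lemma 1 to the points $t_i=e^{-a_i}\in[e^{-1},e^{-1/x_0}]$, the coefficients $c_ia_i^2t_i^Y$, and $\varphi=t^{-Y}(\log t)^{2j-2}$ for $0\le j<n$. Cauchy's estimates on discs of radius $1/(10x_0)$ bound the relevant derivatives by $e^Yn^{O(n)}$. Thus $\|f_1\|_1\le n^{O(n)}e^{-n^3/2}$, which contradicts Step 3. ∎

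The last lemma controls the terms with large exponents. Given rates $\theta_1,\dots,\theta_m\ge\theta>0$ with $m\le n$, write $\varphi^{[j]}=\prod_{i\le j}(1+\partial/\theta_i)\varphi$. Let $q(y)$ be the probability that a sum of independent exponential variables with these rates exceeds $y$. The standard tail bounds are
$$q(y)\le2^ne^{-\theta y/2},\qquad q(y)\le e^{-\theta y}(1+\theta y)^n.$$

**Lemma 3** (propagation). *For $y\ge0$ and $j\le m$,*
$$|\varphi^{[j]}(x+y)|\le q(y)\max_{l<m}|\varphi^{[l]}(x)|+\max_{[x,x+y]}|\varphi^{[m]}|.$$
*If $G$ is a combination of the $e^{-\theta_ix}$ and $\mathcal G(x)=\max_{l<m}|G^{[l]}(x)|$, then $\mathcal G(x+y)\le q(y)\mathcal G(x)$. Moreover, for complex $y$ with $|\arg y|\le\pi/3$,*
$$|G(x+y)|\le4^ne^{-\theta\operatorname{Re}y/2}\mathcal G(x).$$

*Proof.* The equations $(\varphi^{[j]})'=\theta_{j+1}(\varphi^{[j+1]}-\varphi^{[j]})$ are the backward equations of a pure birth chain absorbed at $m$. Conditioning on whether absorption occurs by time $y$ gives the first claim. The second follows from $G^{[m]}=0$.

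For the third, write $G(x+y)=\sum_{l<m}G^{[l]}(x)\pi_l(y)$, where $\pi_l(y)$ is the probability of state $l$ at time $y$. This probability equals $\theta_1\cdots\theta_ly^l$ times the integral of $\exp(-y\sum_it_i\theta_i)$ over a simplex. Hence $|\pi_l(y)|\le2^l\pi_l(\operatorname{Re}y)$ in the sector. ∎

*Proof of Theorem 3.*

*Step 1: splitting the exponents.* Sort the $a_i$. Consider every split $f=f_{\rm lo}+f_{\rm hi}$ at which two consecutive exponents have ratio at least $1+1/n$, together with the two trivial splits. Let $\alpha$ be the largest low exponent, or $0$ if there is none. Let $\theta$ be the smallest high exponent, or $\infty$ if there is none.

The exponents between two consecutive splits have ratio at most $e$. So the intervals $J=[n^2/\theta,\,3n^2/\alpha]$ cover $(0,\infty)$, and it suffices to count the zeros in one of them.

Use the high exponents as the rates in Lemma 3. Put $G=\sum_{\rm hi}c_ia_i^2e^{-a_ix}$ and $\mathcal N(x)=\|f_{\rm lo}\|_x$, and write
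$$\varphi=f/x^2=G+R,\qquad R(x)=\sum_{k\ge2}kG(kx)+f_{\rm lo}(x)/x^2.$$
Let $x\in J$, and let $|z|\ge3x/4$ with $|\arg z|\le1/10$. Since $\theta x\ge n^2$, Lemma 3 bounds $\sum_{k\ge2}k|G(kz)|$ by $e^{-n^2/6}\mathcal G(x)$. In particular, $|f_{\rm hi}(x)|\le2x^2\mathcal G(x)$, and this holds for every $x\ge n^2/\theta$.

We bound $f_{\rm lo}$ by (4), rescaled by $\min(x,1/\alpha)$. Cauchy's estimates then give, for all $j\le m$ and all $z$ in $\Omega_x=\{|z|>0.9x,\ |\arg z|<1/20\}$,
$$|R^{[j]}(z)|\le e^{-n^2/7}\mathcal G(x)+n^{O(n)}(1+|z|/x)^{2n}\mathcal N(x)/x^2.\tag{10}$$
Let $x^*$ be the infimum of the $x\in J$ with $x^2\mathcal G(x)\le e^{n^2}\mathcal N(x)$, or the right end of $J$ if there are none.

*Step 2: to the left of $x^*$.* Here (10) gives $|R^{[j]}(x)|<\mathcal G(x)$. So $\varphi^{[j]}(x)\ne0$ whenever $j$ attains the maximum that defines $\mathcal G(x)$. Each $G^{[j]}\pm G^{[l]}$ either vanishes identically or has fewer than $n$ zeros. Hence, this part of $J$ splits into $O(n^3)$ intervals, on each of which one $\varphi^{[j]}$ has no zero. By Rolle's theorem, $f$ has $O(n^4)$ zeros in this part.

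*Step 3: to the right of $x^*$, few octaves contain zeros.* Lemma 3 and the monotonicity of $\mathcal N$ give
$$y^2\mathcal G(y)\le4e^{n^2}\mathcal N(y)\quad(y\ge x^*),\qquad y^2\mathcal G(y)\le e^{-n^2}\mathcal N(y)\quad(y\ge10x^*).$$
If $\alpha y\le e^{-n^2}$, then (3), rescaled by $1/\alpha$, gives $|m_j|y^{2j}\le2^{n+j}(\alpha y)^{2(j-n+1)}\mathcal N(y)$ for the moments of $f_{\rm lo}$. So its Taylor terms with $j\ge n$ total at most $e^{-n^2}\mathcal N(y)$.

Outside $O(n^4)$ octaves, any two nonzero quantities $|m_j|y^{2j}$ with $j<n$ differ by a factor of at least $e^{n^2}$. At such a point $y\in[10x^*,e^{-n^2}/\alpha]$, one Taylor term has modulus at least $(2\pi)^{-2n}\mathcal N(y)$ and exceeds all other contributions to $f(y)$ combined. Thus, the remaining zeros lie in $O(n^4)$ octaves $[y,2y]$ with $y\in J$ and $y\ge x^*$.

*Step 4: one octave.* Rescale so that $\min(y,1/\alpha)=1$ and $\mathcal N(1)=1$. Then
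$$\alpha\le1,\qquad1\le y\le3n^2,\qquad\theta\ge1+1/n,\qquad\mathcal G(y)\le e^{2n^2}.$$
By (10), the function $P=\varphi^{[m]}=R^{[m]}$ satisfies $|P(z)/z^{2n}|\le e^{3n^2}$ on $\Omega_y$. Also, $|\varphi^{[j]}(y)|\le e^{4n^2}$ for all $j$.

Suppose that $f$ has $N+n$ zeros in $[y,2y]$. By Rolle's theorem, $P$ has at least $N$. Each $x\in[y,n^A]$ lies within hyperbolic distance $O(\log n)$ of these zeros in $\Omega_y$. After mapping $\Omega_y$ onto the disc, each of their Blaschke factors therefore has modulus at most $1-n^{-O(1)}$ at $x$. Thus
$$|P(x)|\le e^{3n^2}x^{2n}\exp(-Nn^{-O(1)}).$$
If $N$ exceeds a sufficiently large fixed power of $n$, this is at most $e^{-3n^A}$.

Now apply Lemma 3 from the point $y$, with all rates bounded below by $1+1/n$. For $x\in[n^4,n^A]$, we obtain
$$|f_{\rm lo}(x)|\le|f(x)|+|f_{\rm hi}(x)|\le3x^2e^{4n^2}(1+2x)^ne^{-(1+1/n)(x-y)}+x^2e^{-3n^A}\le e^{-(1+1/(2n))x}.$$
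This contradicts Lemma 2. So each octave has $n^{O(1)}$ zeros. Summing over the octaves and the at most $n+1$ splits proves the theorem. ∎

### A.4 Proof of Theorem 4

*Step 1: sign changes.* For small $\eta>0$, the polynomials $f+\eta$ and $f-\eta$ together have at least $2N$ sign changes, none at the origin. Choose the better one and substitute $x\mapsto\gamma x$ for a suitable real $\gamma$. We may thus assume that $f$ has $k+1$ summands and at least $N/2$ sign changes on $(1,\infty)$. Fix finitely many points $x=e^\beta$ that witness them. All error terms below refer to these points, as $\varepsilon\to0$.

*Step 2: a gadget.* The power sums $s_p(w)=\sum_jw_j^p$, for $1\le p\le r$, are local coordinates near $w^0=(1,\dots,r)$, by the Vandermonde determinant. So any small change of them is realized by a real $r$-tuple.

Let $\alpha_l$ range over the at most $(k+1)rt$ exponents that occur, and let $g=\sum_lg_lx^{\alpha_l}$ have small coefficients. For each $l$, choose a tuple $w_l$ that increases $s_1(w^0)$ by $g_l$ and preserves $s_2,\dots,s_r$. The prefix with logits $\alpha_l+\varepsilon w_{lj}$ has the normalizer
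$$Z_g=Z_0(1+y_g)+O(\varepsilon^{r+1}),\qquad y_g=\varepsilon\beta g(e^\beta)/Z_0.$$
We scale all $f_{ij}$ by a small constant, so that every polynomial used below is admissible. For a tuple $\tau$ near $w^0$, a *$(g,\tau)$-segment* consists of $r$ consecutive prefixes with normalizers $Z_{\tau_1g},\dots,Z_{\tau_rg}$. Their logarithms sum to
$$r\log Z_0+\sum_{p=1}^r\frac{(-1)^{p-1}}p\,s_p(\tau)\,y_g^p+O(\varepsilon^{r+1}).\tag{11}$$
We always choose the root's logits so that the logit sums along all compared paths agree.

*Step 3: part (i).* For small $\eta$, choose $\tau(\eta)$ with $s_p(\tau(\eta))=s_p(w^0)-\eta^p$ for all $p\le r$. By (11), replacing $w^0$ with $\tau(\eta)$ in a segment multiplies the probability of the item by $1+\eta y_g+O(\varepsilon^{r+1})$.

The path of item $(i,\eta)$ contains one segment for each polynomial $f_{i'j}$. It uses $\tau(\eta)$ if $i'=i$ and $w^0$ otherwise. The item then has probability
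$$U\Bigl(\prod_{j\le r}(1+\eta y_{f_{ij}})+O(\varepsilon^{r+1})\Bigr),$$
where $U>0$ is common to all these items.

Choose small $r$-tuples $(\eta_l)$ and $(\eta_l')$ whose power sums agree below order $r$ and differ at order $r$. Let one draft consist of the items $(i,\eta_l)$ and the other of the items $(i,\eta'_l)$. Their coverages differ by
$$U\bigl(\gamma_1(\varepsilon\beta/Z_0)^rf(e^\beta)+O(\varepsilon^{r+1})\bigr),\qquad\gamma_1\ne0.$$
For small $\varepsilon$, this alternates at the witness points. The trie has $2(k+1)r$ such paths of depth $(k+1)r^2+1$, and their prefixes have at most $(k+1)r^2t$ children. Its size is therefore polynomial.

*Step 4: part (ii).* The polarization identity
$$2^rr!\prod_jf_{ij}=\sum_{\sigma\in\{\pm1\}^r}\Bigl(\prod_j\sigma_j\Bigr)\Bigl(\sum_j\sigma_jf_{ij}\Bigr)^r$$
writes a positive multiple of $f$ as a sum of $(k+1)2^r$ terms $\pm g^r$. For each term, give $e$ a $(g,w^0)$-segment. Give $e'$ a $(g,\tau)$-segment, where $\tau$ changes only $s_r$, by $\pm\eta$ according to the sign of the term. By (11),
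$$F=\gamma_2(\varepsilon\beta/Z_0)^rf(e^\beta)+O(\varepsilon^{r+1}),\qquad\gamma_2\neq0,$$
which again alternates at the witness points. ∎

## Appendix B Frequently asked questions

1. **Do trained models reverse their rankings this often?** The results do not say so. The lower bounds use designed logits, and they range over all temperatures. The upper bounds hold for every model that meets their hypotheses, trained or not.

2. **What is left open?** We do not know whether $\Phi(L,2)$ is linear in $L$, and the exponent in our proof is large. We also do not know whether $\Phi(L,B)$ is polynomial for general $B$. By Theorem 4(ii), a counterexample to the real $\tau$-conjecture with $k,t=N^{o(1)}$ and $r=o(\log N)$ would show that it is not. We use only the falsity of the conjecture, and make no claim that the known counterexample has this form.
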